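\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\supp}{supp}
\newcommand\K{\mathbb{K}}
\newcommand\Span[1]{\langle #1\rangle}
\newcommand\RX{R\Span{X}}
\newcommand\KX{\K\Span{X}}

\title{The cost of compatibility\\ in proofs of operator identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certificate of ideal membership for noncommutative polynomials proves an operator identity if it respects the domains and codomains recorded in a labelled quiver. Chenavier, Hofstadler, Raab, and Regensburger showed that, over a field and for quivers with unique labels, every compatible element of a proper ideal with compatible generators has such a certificate. We study how far this theorem extends and what it costs. Suppose that the quiver is finite and strongly connected, and that paths are determined by their endpoints and label. Then the theorem holds if and only if the quiver is a Galois covering of one with unique labels. In that case, certificates can be made to respect the quiver with no increase in length or degree. For every other such quiver, except oriented cycles, the increase has no computable bound: for one finite set of assumptions, validity is undecidable for claims with certificates of at most six terms. We also characterize, among all labelled quivers, those for which no increase is needed.
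\end{abstract}

\section{Introduction}

To deduce an identity of linear operators from given ones by computer algebra, one encodes the claim as a noncommutative polynomial $f$, encodes the assumptions as a set $F$, and computes a certificate for $f\in(F)$. Such a certificate may compose operators whose domains and codomains do not match. In the framework of \cite{RRH,CHRR}, domains and codomains are described by a labelled quiver $Q$, and $f$ is a \emph{$Q$-consequence} of $F$ if it has a certificate that respects $Q$. We call the latter a \emph{$Q$-certificate}.

Two results guarantee that a compatible $f\in(F)$ is a $Q$-consequence. The first requires the assumptions to be uniformly compatible \cite[Thm.~16]{RRH}. This excludes an assumption as simple as $ba=1$, unless $ba$ acts on every space. The second admits constant terms \cite[Thm.~5]{CHRR}. It says that, if the coefficients lie in a field and the edges of $Q$ have unique labels, then
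\begin{equation}\label{eq:transfer}
\begin{gathered}
\text{for every set $F$ of compatible polynomials with $1\notin(F)$,}\\
\text{every compatible $f\in(F)$ is a $Q$-consequence of $F$.}
\end{gathered}
\end{equation}
Its proof passes through Gr\"obner bases and does not relate the size of the $Q$-certificate to that of a given certificate. This leaves two questions. For which quivers does \eqref{eq:transfer} hold, and how much shorter can a proof become by ignoring the quiver?

We answer both questions for finite, strongly connected quivers that are unambiguous, meaning that a path is determined by its source, target, and label. For these, \eqref{eq:transfer} holds exactly when any two edges with the same label are related by an automorphism of the labelled quiver. In that case, ignoring the quiver saves nothing. In every other case, apart from oriented cycles, the saving has no computable bound (Theorem~\ref{thm:main}). For cycles without this symmetry, we only show that \eqref{eq:transfer} fails.

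The upper bound is proved in Section~\ref{sec:conversion}. There we let arbitrary monomials act on stacks of paths and use this action to convert a certificate term by term. The conversion also works over commutative rings under a purity condition. Over a field, we determine all labelled quivers that admit a conversion without increase in length or degree. For the lower bound, Section~\ref{sec:symmetries} relates signatures to automorphisms, and Section~\ref{sec:encoding} turns any lack of symmetry into an encoding of a word problem.

That Buchberger's procedure respects domains and codomains in the case of unique labels goes back to \cite{HSW}. First-order statements are treated in \cite{HRR}, in semicategories, where identity morphisms are not built in. Lengths of ordinary certificates are studied in \cite{HV}. In logic, statements like \eqref{eq:transfer} are called untyping theorems: Kozen \cite{Kozen} treats implications in Kleene algebra without the unit, and Pous \cite{Pous} treats several equational theories, including that of rings, without additional assumptions. For unique labels, the qualitative statement is also related to Bergman's universal ring constructions \cite{Bergman}. We know of no earlier classification of the quivers satisfying \eqref{eq:transfer}, and of no comparison of certificate lengths beyond the uniformly compatible case, where it suffices to discard terms.

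The following example shows the basic obstruction. We return to it in Section~\ref{sec:encoding}.

\begin{example}\label{ex:running}
The quiver used in \cite[Ex.~2]{CHRR} for a second-order differential equation has vertices $v_1,v_2,v_3$ and edges
\begin{gather*}
d,b_2\colon v_1\to v_2,\qquad d,b_1\colon v_2\to v_3,\qquad
i\colon v_3\to v_2,\qquad i\colon v_2\to v_1,
\end{gather*}
as well as loops $h_2$ at $v_1$, loops $h_1,h_2,\tilde h_2$ at $v_2$, and loops $h_1,\tilde h_1$ at $v_3$. The polynomials $b_1i-1$ and $i\tilde h_2$ are compatible and generate a proper ideal, which contains
\[
\tilde h_2=b_1(i\tilde h_2)-(b_1i-1)\tilde h_2 .
\]
However, the two assumptions concern different edges labelled $i$. If we put zero spaces at $v_1$ and $v_3$, both hold for any operator $\tilde h_2$.
\end{example}

\section{Preliminaries}\label{sec:prelim}

We collect the notions of \cite{RRH,CHRR} that we need. Numbers of statements refer to the arXiv versions of the papers cited.

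Throughout, $R$ is a nonzero commutative ring, $\K$ is a field, and $\Span{X}$ is the set of words, or monomials, over $X$. A \emph{labelled quiver} $Q$ is a directed multigraph with vertex set $V$ whose edges carry labels from $X$. We assume that every letter labels some edge, since unused letters can be replaced by zero. Labels of paths are written from right to left, so the leftmost letter belongs to the last edge. Empty paths have label $1$.

The \emph{signature} $\sigma(m)\subseteq V\times V$ of a word $m$ consists of the pairs $(u,v)$ such that $m$ labels a path from $u$ to $v$. We write $s(m)$ and $t(m)$ for the sets of these sources and targets. We multiply relations on $V$ by
\[
ST=\{(u,w)\mid (u,v)\in T\text{ and }(v,w)\in S\text{ for some }v\},
\]
so that $\sigma(mm')=\sigma(m)\sigma(m')$. For $U\subseteq V$, let $\Delta_U=\{(v,v)\mid v\in U\}$, and let $\Delta=\Delta_V=\sigma(1)$. A word $m$ is \emph{closed at $v$} if $(v,v)\in\sigma(m)$, and \emph{closed} if this holds for some $v$. For $f\in\RX$, we put $\sigma(f)=\bigcap_{m\in\supp(f)}\sigma(m)$, and $f$ is \emph{compatible} if $\sigma(f)\ne\emptyset$.

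\begin{definition}
Let $F\subseteq\RX\setminus\{0\}$. A \emph{term} is a formal product $agb$ with $a,b\in\Span{X}$ and $g\in F$. It is \emph{valid at} $(u,v)$ if $(u,v)\in\sigma(a)\sigma(g)\sigma(b)$. A \emph{certificate} of $f$ is a linear combination of terms
\begin{equation}\label{eq:cert}
f=\sum_{j=1}^n\lambda_ja_jg_jb_j,\qquad\lambda_j\in R.
\end{equation}
It has \emph{length} $n$ and \emph{degree} $\max_j\deg(a_jg_jb_j)$. If $f$ is compatible and each of these terms is valid at every pair in $\sigma(f)$, it is a \emph{$Q$-certificate}.
\end{definition}

By expanding cofactors into monomials, one sees that $f$ has a $Q$-certificate if and only if it is a $Q$-consequence of $F$ in the sense of \cite[Def.~2]{CHRR}.

A \emph{representation} of $Q$ assigns modules to vertices and linear maps to edges. It is \emph{consistent} if paths with the same source, target, and label induce the same map. Then each $(u,v)\in\sigma(f)$ gives a linear map, called a \emph{realization} of $f$. We say that $f$ \emph{follows from} $F$ if its realizations vanish in every consistent representation in which all realizations of elements of $F$ vanish. Every $Q$-consequence of $F$ follows from $F$ \cite[Thm.~2]{CHRR}. For the opposite conclusion, we use linear forms.

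\begin{definition}
A \emph{refutation} of $f\in\KX$ at $(u,v)\in\sigma(f)$ is a linear form $\chi$ on $\KX$ with $\chi(f)\neq0$ that vanishes on all terms valid at $(u,v)$.
\end{definition}

\begin{lemma}\label{lem:refutation}
If $f$ has a refutation, then $f$ does not follow from $F$.
\end{lemma}

\begin{proof}
For $w\in V$, let $M_w$ be the span of the labels of paths from $u$ to $w$, modulo the span of the terms valid at $(u,w)$. Let each edge act by left multiplication with its label. This is a consistent representation. If $g\in F$, $(w,w')\in\sigma(g)$, and $(u,w)\in\sigma(b)$, then the term $gb$ is valid at $(u,w')$. So all realizations of $g$ vanish. The realization of $f$ at $(u,v)$ maps the class of $1$ to the class of $f$, which is nonzero because $\chi(f)\ne0$.
\end{proof}

\section{Conversion of certificates}\label{sec:conversion}

In this section, we convert certificates into $Q$-certificates. The quiver need not be finite or connected. We begin with unique labels. The idea is to sort the letters of an arbitrary monomial into several paths, keep one of them, and replace the others by scalars.

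\begin{lemma}\label{lem:stacks}
Let the edges of $Q$ have unique labels. Let \eqref{eq:cert} be a certificate in which all $g_j$ are compatible, and let $(u,w)\in\sigma(f)$. Then there are words $\alpha_j,\beta_j$ with $|\alpha_j|\le|a_j|$ and $|\beta_j|\le|b_j|$ that have the following property. If some linear map $\psi\colon\RX\to R$ satisfies
\begin{equation}\label{eq:psi}
\psi(1)=1\qquad\text{and}\qquad\psi(\alpha_jg_j\beta_j)=0\quad(1\le j\le n),
\end{equation}
then $f$ is a linear combination of those terms $\alpha_jg_j\beta_j$ that are valid at $(u,w)$.
\end{lemma}

\begin{proof}
A \emph{configuration} $C$ consists of a stack $(C_{v,1},C_{v,2},\dots)$ for each vertex $v$. Each entry $C_{v,k}$ is a path with target $v$, and only finitely many entries of $C$ are nonempty paths. Let $\Omega$ be the configuration in which all paths are empty. A letter $x$, labelling the edge from $v$ to $v'$, acts by removing the top entry $\pi=C_{v,1}$ from stack $v$ and putting $x\pi$ on top of stack $v'$. This makes the free $R$-module on the configurations a left $\RX$-module. Induction on the length of words gives two facts.
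\begin{enumerate}
\item[(a)] If $(v,v')\in\sigma(m)$, then $m$ removes the top entry $\pi$ from stack $v$ and puts $m\pi$ on stack $v'$. This includes the case $m=1$, $v=v'$.
\item[(b)] An arbitrary word $a$ permutes the positions $(v,k)$ and extends each entry on the left by a path of length at most $|a|$. The permutation and the extensions depend only on $a$, not on the configuration.
\end{enumerate}

For each $j$, choose $(v,v')\in\sigma(g_j)$ and let $\beta_j$ be the top entry of stack $v$ in $b_j\Omega$. By (a) and (b), the configurations $a_jmb_j\Omega$ with $m\in\supp(g_j)$ agree outside one position $p_j$. There they have the entry $\alpha_jm\beta_j$, where $\alpha_j$ is a path with source $v'$ that does not depend on $m$. The length bounds follow from (b). We use the same symbols for these paths and their labels.

Given $\psi$, we define a linear map $T$ from the module of configurations to $\RX$ by
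\[
T(C)=\Bigl(\prod_{(v,k)\ne(w,1)}\psi(C_{v,k})\Bigr)\,C_{w,1}
\]
if the path $C_{w,1}$ has source $u$, and by $T(C)=0$ otherwise. Almost all factors equal $\psi(1)=1$. By (a), we have $T(f\Omega)=f$.

If $p_j\ne(w,1)$, then $T(a_jg_jb_j\Omega)$ has the factor $\psi(\alpha_jg_j\beta_j)=0$. If $p_j=(w,1)$ and the source of $\beta_j$ is not $u$, it is zero as well. In the remaining case, it is a scalar multiple of $\alpha_jg_j\beta_j$, and this term is valid at $(u,w)$. So it suffices to let both sides of \eqref{eq:cert} act on $\Omega$ and to apply $T$.
\end{proof}

The next definition describes the quivers to which the lemma extends.

\begin{definition}
A labelled quiver is \emph{coherent} if
\begin{enumerate}
\item[\rm(C1)] the signatures of any two nonempty words are equal or disjoint, and
\item[\rm(C2)] the signature of every closed word is contained in $\Delta$.
\end{enumerate}
\end{definition}

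Quivers with unique labels are coherent. So is the quiver of several chain complexes and graded maps between them, with one letter per map for all degrees. There, the assumption $dh+hd-1$ that one of the complexes is contractible is covered by neither \cite[Thm.~16]{RRH} nor \cite[Thm.~5]{CHRR}.

Recall that $R$ is \emph{pure} in an $R$-algebra $A$ if every finite system of linear equations over $R$ that is solvable in $A$ is solvable in $R$. For a field, this just means $A\neq0$.

\begin{theorem}\label{thm:conversion}
Let $Q$ be coherent and let $F\subseteq\RX$ be a set of compatible polynomials such that $R$ is pure in $\RX/(F)$. Then every certificate of a compatible polynomial $f$ can be replaced by a $Q$-certificate of no greater length and no greater degree.
\end{theorem}

\begin{proof}
We may assume $f\ne0$. Purity implies $(F)\cap R=0$, so $f$ and the elements of $F$ are nonconstant.

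Take the finest partition of $V$ such that, for every letter $x$, each of the sets $s(x)$ and $t(x)$ lies within a class. Let $\bar Q$ have the classes as vertices, and for each letter $x$ one edge from the class of $s(x)$ to the class of $t(x)$. It has unique labels, and polynomials compatible with $Q$ are compatible with $\bar Q$. Below, $\sigma$ always refers to $Q$.

We first show that a nonempty closed word $e$ has signature $\Delta_U$ for a class $U$. By (C2), $\sigma(e)=\Delta_U$ for some set $U$. This set lies within a class, as one sees from the rightmost letter of $e$. If $s(x)$ meets $U$, then $\sigma(xe)$ is a nonempty subset of $\sigma(x)$. By (C1) they are equal, so $s(x)\subseteq U$. The same holds for $t(x)$, using $ex$. Hence $U$ is a class. Together with (C1), this shows that all nonconstant monomials of a nonconstant compatible polynomial $g$ have signature $\sigma(g)$, and that $\sigma(g)$ is the diagonal of a class if $g$ has a constant term.

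Let $(u,w)\in\sigma(f)$, with classes $\bar u,\bar w$, and apply Lemma~\ref{lem:stacks} to $\bar Q$. Condition \eqref{eq:psi} is a finite linear system for the values of $\psi$ on nonconstant monomials. The residue classes of these monomials solve it in $\RX/(F)$, so it is solvable in $R$. We obtain a certificate of no greater length and degree whose terms are valid at $(\bar u,\bar w)$ in $\bar Q$.

Put $\sigma'(m)=\sigma(m)$ for $m\neq1$ and $\sigma'(1)=\Delta_{\bar u}$. On all monomials of $f$, the value of $\sigma'$ is $\sigma(f)$. We claim that on all monomials of a term $\alpha g\beta$ of the new certificate, its value is $S=\sigma(\alpha)\sigma(g)\sigma(\beta)$. This is clear for $\alpha m\beta$ with $1\ne m\in\supp(g)$. Suppose that $g$ has a constant term, so $\sigma(g)=\Delta_U$ for a class $U$. Validity in $\bar Q$ gives $t(\beta)\subseteq U$ if $\beta\ne1$, and $s(\alpha)\subseteq U$ if $\alpha\ne1$, and $U=\bar u$ if $\alpha=\beta=1$. In each case $\sigma'(\alpha\beta)=S$.

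Consequently, the terms with $S\ne\sigma(f)$ share no monomial with $f$ or with the terms for which $S=\sigma(f)$. Their contributions sum to zero, and discarding them leaves a $Q$-certificate.
\end{proof}

The last step adapts the argument for uniformly compatible polynomials in \cite{RRH}. Constant terms are handled by Lemma~\ref{lem:stacks}.

\begin{remark}
Over a field, the hypothesis $1\notin(F)$ need not be known in advance. If $f$ or some $g_j$ is a nonzero constant, we have a certificate of $1$. If \eqref{eq:psi} is unsolvable, Gaussian elimination expresses $1$ by the $\alpha_jg_j\beta_j$. Otherwise the proof goes through. For finite coherent $Q$, we thus obtain a $Q$-certificate of $f$ or a certificate of $1$ in polynomially many steps, counting a field operation as one step.
\end{remark}

\begin{remark}
Purity holds if $F$ has a solution in nonempty square matrices over $R$, since one can take the upper left entry. It cannot be weakened to $(F)\cap R=0$. Let $R=\mathbb{Z}$, let $x$ and $y$ be loops at two different vertices, and let $F=\{2x-1,2y\}$. Then $(F)\cap\mathbb{Z}=0$ and $y=(2y)x-y(2x-1)$. But the assumptions hold for $x=\frac12$ on $\mathbb{Q}$ and $y=1$ on $\mathbb{Z}/2\mathbb{Z}$.
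\end{remark}

To close the section, we show that coherence is necessary.

\begin{theorem}\label{thm:coherent}
For a labelled quiver $Q$ and a field $\K$, the following are equivalent.
\begin{enumerate}
\item $Q$ is coherent.
\item For every set $F\subseteq\KX$ of compatible polynomials with $1\notin(F)$, every certificate of a compatible polynomial can be replaced by a $Q$-certificate of no greater length and no greater degree.
\item The same holds with the bound on the degree only.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:conversion}, it remains to show that 3 implies 1. Let $m\ne m'$ be nonempty words whose signatures meet. We prove $\sigma(m)\subseteq\sigma(m')$, which gives (C1) by symmetry.

If $m'$ is not a factor of $m$, take $F=\{m-m',m'\}$. The only term containing the monomial $m$ is $m-m'$ with trivial cofactors. It occurs in every $Q$-certificate of $m$, so $\sigma(m)\subseteq\sigma(m')$.

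If $m=am'b$, then $m$ is not a factor of $m'$, and $\sigma(m')\subseteq\sigma(m)$ by the first case. Hence $\sigma(m)\subseteq\sigma(m'')$ for $m''=amb$. Both elements of
\[
F=\{m''+m+m',\ m''+m'\}
\]
have signature $\sigma(m')$ and degree $|m''|$, and their difference is $m$. A $Q$-certificate of $m$ of degree at most $|m''|$ has trivial cofactors, so again $\sigma(m)\subseteq\sigma(m')$.

Finally, let $e\neq1$ be closed, so that $\sigma(e^2)=\sigma(e)$ by (C1). The elements of $F=\{e^3-1,\ e^3-e^2+e-1\}$ vanish when all letters are set to $1$, so $1\notin(F)$. Their difference is $e^2-e$. As before, the degree bound forces trivial cofactors, and we get $\sigma(e)=\sigma(e^2-e)\subseteq\Delta$.
\end{proof}

\section{Symmetries of unambiguous quivers}\label{sec:symmetries}

In this section and the next, $Q$ is finite, has at least one edge, is strongly connected, and is \emph{unambiguous}: distinct paths with the same source and target have distinct labels. The last condition makes every representation consistent, and it holds, for instance, if the edges leaving each vertex have distinct labels \cite[Rem.~2]{CHRR}. Automorphisms are required to preserve labels, and orbits refer to the group of all automorphisms.

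\begin{definition}
The quiver $Q$ is \emph{label-transitive} if any two edges with the same label lie in one orbit.
\end{definition}

A label-preserving endomorphism of $Q$ that fixes a vertex fixes every closed path at that vertex, by unambiguity, and is therefore the identity. In particular, the automorphism group acts freely. So $Q$ is label-transitive if and only if it is a Galois covering of a quiver with unique labels, that is, its quotient by a freely acting group of automorphisms has unique labels.

\begin{lemma}\label{lem:transitive}
The quiver $Q$ is label-transitive if and only if $s(x)$ and $t(x)$ are orbits for every letter $x$. In this case, $Q$ is coherent.
\end{lemma}

\begin{proof}
The condition is clearly necessary. Assume that it holds, and let $(u,v),(u,v')\in\sigma(x)$. Let $q$ label a path from $v$ to $u$. Then $xq$ is closed at $v$, hence also at $v'$, and it labels a path from $v$ to $v'$. So $(xq)^2$ labels paths from $v$ to $v'$ with midpoints $v$ and $v'$, which forces $v=v'$. Thus a path is determined by its source and label.

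The sources of a nonempty word $m$ lie in one orbit. It follows that $\sigma(m)$ is empty or a single orbit on $V\times V$. This gives label-transitivity, (C1), and (C2).
\end{proof}

For the rest of this section, we assume that $Q$ is not an oriented cycle. Then some vertex has two outgoing edges. From any vertex $v$, we can go there along a fixed path, leave by either edge, and return to $v$. Taking powers and using unambiguity, we see that
\begin{equation}\label{eq:two}
\text{at every vertex, two distinct words of equal length are closed.}
\end{equation}

By a \emph{code}, we mean a set of words of a common length $\ell\geq2$ such that no proper nonempty suffix of a code word is a prefix of a code word. If $c_1,\dots,c_r$ are code words and $|m|<\ell$, then code words occur in $mc_1\cdots c_r$ only at the $r$ displayed places.

\begin{lemma}\label{lem:code}
There are a vertex $o$ and a relation $E=EE$ containing $(o,o)$ such that, for every $k$, there is a code of $k$ words that are longer than $k$ and have signature $E$.
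\end{lemma}

\begin{proof}
We order words lexicographically. A Lyndon word is strictly smaller than its proper nonempty suffixes, and every nonempty word that is not a proper power has a cyclic shift that is a Lyndon word \cite[Sec.~5.1]{Lothaire}. Cyclic shifts of closed words are closed.

Take two words of length $\ell$ as in \eqref{eq:two}, and consider their $2^j$ products of length $n=j\ell$. A proper power is determined by the length of its root and by its first half, so at most $n2^{\lceil j/2\rceil}$ of these products are proper powers. Hence there are at least $2^j/n-2^{\lceil j/2\rceil}$ closed Lyndon words of length $n$. There are only finitely many signatures, so for large $j$ two such words $\lambda<\mu$ have the same signature.

Let $\lambda$ be closed at $o$ and let $E$ be the idempotent power of $\sigma(\lambda)$. Choose $N>k+3$ with $\sigma(\lambda)^N=E$. The words
\[
\lambda\lambda\,\mu^{r}\,\lambda\,\mu^{N-3-r},\qquad 1\le r\le k,
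\]
have signature $E$. Nonempty suffixes of $\mu$ and proper nonempty suffixes of $\lambda$ are greater than $\lambda$, so they are not prefixes of $\lambda$. Thus a proper nonempty suffix of one of our words that is a prefix of one of them must start at a block $\lambda$. But then it starts with $\lambda\mu$, whereas all our words start with $\lambda\lambda$.
\end{proof}

We fix $o$ and $E$ as in the lemma, and a word $z$ with signature $E$. Consider the following two weak forms of (C1).
\begin{enumerate}
\item[(L)] For all words $m,m'$, the relations $\sigma(m)E$ and $\sigma(m')E$ are equal or disjoint.
\item[(R)] For all words $m,m'$, the relations $E\sigma(m)$ and $E\sigma(m')$ are equal or disjoint.
\end{enumerate}
If both hold, the fixed points of $E$ give rise to automorphisms. Working with the fixed points of an idempotent relation is a standard technique for unambiguous automata \cite{BPR}.

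\begin{lemma}\label{lem:automorphism}
Assume {\rm(L)} and {\rm(R)}. Let $q$ label a path from $u$ to $o$, and let $m$ label a path from $o$ to $u$. Then $mzzq$ is closed only at vertices in the orbit of $u$.
\end{lemma}

\begin{proof}
For $v\in V$, put $A_v=\sigma(m_v)E$ and $B_v=E\sigma(q_v)$, where $m_v$ labels a path from $o$ to $v$ and $q_v$ labels one from $v$ to $o$. These relations contain $(o,v)$ and $(v,o)$, respectively, so they do not depend on the choices, by (L) and (R). Moreover, $B_vA_v=\sigma(zq_vm_v)E$ and $E$ both contain $(o,o)$. Hence $B_vA_v=E$ by (L).

Suppose that $mzzq$ is closed at $u'$. Then $(u',o')\in B_u$ and $(o',u')\in A_u$ for some vertex $o'$, and so $(o',o')\in E$. For each $v$, there is therefore a vertex $\tau(v)$ with
\[
(o',\tau(v))\in A_v\qquad\text{and}\qquad(\tau(v),o')\in B_v .
\]
It is unique by unambiguity, and $\tau(u)=u'$.

If an edge from $v$ to $v'$ has label $x$, then $A_{v'}=\sigma(x)A_v$ and $B_v=B_{v'}\sigma(x)$. Since $(o',o')\in B_{v'}\sigma(x)A_v$, uniqueness gives $(\tau(v),\tau(v'))\in\sigma(x)$. So $\tau$ defines a label-preserving endomorphism. As $V$ is finite, a positive power of $\tau$ fixes a vertex and is thus the identity. Hence $\tau$ is an automorphism.
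\end{proof}

\section{Encoding the word problem}\label{sec:encoding}

In this section, we prove the lower bound. By the Novikov--Boone theorem \cite[Sec.~IV.7]{LS}, there is a finitely presented group $\Gamma_0$ with undecidable word problem. We fix a finite monoid presentation of $\Gamma_0$ with generators $\Sigma$ and relations $r=1$, where $r$ runs through a set $\mathcal R$ of nonempty words.

\begin{definition}
A \emph{hard family} for $Q$ consists of a finite set $F\subseteq\KX$ of compatible polynomials with $1\notin(F)$, and of compatible polynomials $f_W$ computable from the nonempty words $W\in\Span{\Sigma}$, all with coefficients $\pm1$, such that
\begin{enumerate}
\item[\rm(H1)] every $f_W$ has a certificate of length at most $6$,
\item[\rm(H2)] if $W=1$ in $\Gamma_0$, then $f_W$ is a $Q$-consequence of $F$, and
\item[\rm(H3)] if $W\neq1$ in $\Gamma_0$, then $f_W$ has a refutation.
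\end{enumerate}
\end{definition}

Up to Theorem~\ref{thm:main}, we continue to assume that $Q$ is not an oriented cycle. There are two constructions. The first needs no constant terms.

\begin{proposition}\label{prop:first}
If {\rm(L)} fails, then $Q$ has a hard family.
\end{proposition}

\begin{proof}
Choose words $m,m'$ such that $\sigma(m)E$ meets $\sigma(m')E$ and contains a pair $(u,v)\notin\sigma(m')E$. Let $\#$ be a new symbol. By Lemma~\ref{lem:code}, there is a monoid homomorphism $\phi$ that maps $\Sigma\cup\{\#\}$ bijectively onto a code whose words are longer than $m$ and have signature $E$. With $Z=\phi(\#)$, put
\begin{align*}
F&=\{mZ-m'ZZ,\ m'ZZ\}\cup\{\phi(\gamma r)-\phi(\gamma)\mid\gamma\in\Sigma\cup\{\#\},\ r\in\mathcal R\},\\
f_W&=mZ(\phi(W)-1).
\end{align*}
These polynomials are compatible and have no constant terms, so $1\notin(F)$. The first two elements of $F$ add up to $mZ$, so $f_W$ has a certificate of length $4$.

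If $W=1$ in $\Gamma_0$, then $\#W$ can be turned into $\#$ by inserting and deleting relators, always to the right of some symbol $\gamma$. Hence $f_W$ is a linear combination of terms
\[
m\phi(A)\cdot(\phi(\gamma r)-\phi(\gamma))\cdot\phi(B).
\]
Each is valid on all of $\sigma(m)E=\sigma(f_W)$. This proves (H2).

Now let $W\ne1$ in $\Gamma_0$. Let $\chi$ be the linear form with value $1$ on
\[
\mathcal C=\{mZ\phi(W')\mid W'\in\Span{\Sigma},\ W'=W\text{ in }\Gamma_0\}
\]
and value $0$ on all other words. Then $\chi(f_W)=1$. Consider a term $agb$ that is valid at $(u,v)$ and has a monomial in $\mathcal C$. In a word of $\mathcal C$, code words occur only at the displayed places. In particular, $Z$ occurs exactly once, so $g\neq m'ZZ$. If $g=mZ-m'ZZ$, then $a=1$ and $b=\phi(W')$, and validity gives $(u,v)\in\sigma(m')E$, a contradiction. So $g=\phi(\gamma r)-\phi(\gamma)$. Then both monomials of $agb$ lie in $\mathcal C$, and $\chi(agb)=0$. This proves (H3).
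\end{proof}

The second construction generalizes Example~\ref{ex:running}. It requires paths with prescribed values in a group. We obtain them by the small cancellation argument commonly used for embeddings into quotients of free products, cf.\ \cite[Sec.~V.10]{LS}. The result we use is the following \cite[Cor.~V.9.4]{LS}: if a symmetrized set of relators in a free product satisfies the condition $C'(1/6)$, then every factor embeds into the quotient. Here, lengths count syllables, and the condition requires that relators have length greater than $6$ and that every piece is shorter than one sixth of any relator containing it.

\begin{lemma}\label{lem:group}
There are a group $\Gamma\supseteq\Gamma_0$ and a monoid homomorphism $\rho\colon\Span{X}\to\Gamma$ such that, for every vertex $u$, the words closed at $u$ are mapped onto $\Gamma$.
\end{lemma}

\begin{proof}
Let $\{c,c'\}$ be a code whose words are closed at $o$. No code word ends with a letter with which a code word begins. So $c$ and $c'$ each contain two different letters, and syllables do not merge in their products.

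Let $P$ be the free product of $\Gamma_0$ and one infinite cyclic group for each letter of $X$. Choose nontrivial elements $y_1,\dots,y_k$ of the factors that generate $P$ as a monoid. For large $N$, consider the relators $y_j^{-1}C_j$, where
\[
C_j=\prod_{n=jN+1}^{jN+N}c\,(c')^{n},\qquad 1\le j\le k.
\]
Cyclic reduction affects only boundedly many syllables at the junction with $y_j^{-1}$, so each relator has at least $N^2$ syllables.

By the code property, a factor $c(c')^nc$ occurs at most once in all of $C_1,\dots,C_k$. It does not occur in their inverses, which have negative exponents. An occurrence of this factor or its inverse therefore determines the relator, its sign, and the position in it. Now take a piece, that is, a common beginning of two distinct elements of the symmetrized set. Remove its end syllables and the syllables at the junctions of the two relators. At most three segments remain, and none contains a factor $(c(c')^nc)^{\pm1}$, since otherwise the two elements would coincide. As $n\le(k+1)N$, pieces have length $O(N)$. Hence $C'(1/6)$ holds for large $N$.

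Let $\Gamma$ be the quotient of $P$ and $\rho$ the natural map. Then $\Gamma_0$ embeds into $\Gamma$. Since $\rho(C_j)=y_j$, the words closed at $o$ are mapped onto $\Gamma$. Composing with fixed paths from $u$ to $o$ and back gives the claim for $u$.
\end{proof}

\begin{proposition}\label{prop:second}
If {\rm(L)} and {\rm(R)} hold and $s(x)$ is not an orbit for some letter $x$, then $Q$ has a hard family.
\end{proposition}

\begin{proof}
For $v\in V$, let $k(v)\ge0$ be the largest integer such that all paths of length $k(v)$ with target $v$ have the same label. Since paths can be extended backwards, this property passes to smaller lengths, and $k(v)$ is finite by \eqref{eq:two}. Choose $w\in s(x)$ such that $k=k(w)$ is minimal, and choose $u\in s(x)$ outside the orbit of $w$.

Let $q$ label a path from $u$ to $o$ whose first edge has label $x$, and let $m$ label a path from $o$ to $u$. Put
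\[
\mathcal S=\{c\,mzzq\mid c\text{ is closed at }u\}.
\]
This set is closed under products. Its words are closed at $u$ and have rightmost letter $x$. By (L), we have $\sigma(cmz)=\sigma(mz)$, so they all have the same signature $D$, and $DD=D$. Lemma~\ref{lem:automorphism} gives $(w,w)\notin D$, and Lemma~\ref{lem:group} gives $\rho(\mathcal S)=\Gamma$.

Choose $e=e'x\in\mathcal S$ with $\rho(e)=1$. For $\gamma\in\Sigma$, choose $\phi(\gamma)\in\mathcal S$ with $\rho(\phi(\gamma))=\gamma$, and extend $\phi$ multiplicatively. By the definition of $k$, two distinct words $\ell_1,\ell_2$ of length $k+1$ label paths with target $w$, and they agree in their $k$ leftmost letters. Extend these paths backwards to start at $u$, and multiply their labels on the right by suitable elements of $\mathcal S$. This gives words $p_1,p_2$ with prefixes $\ell_1,\ell_2$ such that
\[
(u,w)\in\sigma(p_j),\qquad\sigma(p_j)D=\sigma(p_j),\qquad\rho(p_j)=1 .
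\]
We define
\begin{align*}
F&=\{e-1,\ xp_1-xp_2\}\cup\{\phi(r)-1\mid r\in\mathcal R\},\\
f_W&=(p_1-p_2)(\phi(W)-1)e .
\end{align*}
These polynomials are compatible. They vanish when all letters are set to $1$, so $1\notin(F)$. The four monomials of $f_W$ are distinct, and $\sigma(f_W)=\sigma(p_1)\cap\sigma(p_2)$.

Property (H1) follows by multiplying
\[
p_1-p_2=e'(xp_1-xp_2)-(e-1)p_1+(e-1)p_2
\]
on the right by $\phi(W)e-e$.

For (H2), we note that $D(D\cap\Delta)D=D$. Indeed, $D=D^n$ for all $n\geq1$, so every pair in $D$ is joined by a $D$-chain with a repeated inner vertex $v$. By transitivity, the pair factors through $(v,v)\in D$. If $W=1$ in $\Gamma_0$, then $f_W$ is a linear combination of terms
\[
p_j\phi(A)\cdot(\phi(r)-1)\cdot\phi(B)e .
\]
Such a term is valid on $\sigma(p_j)D(D\cap\Delta)D=\sigma(p_j)\supseteq\sigma(f_W)$.

For (H3), let $W\ne1$ in $\Gamma_0$. For a word $y$, put $\chi(y)=1$ if $\rho(y)=W$ and $ye^{k+1}$ has the prefix $\ell_1$, and put $\chi(y)=0$ otherwise. Among the monomials of $f_W$, only $p_1\phi(W)e$ has value $1$, so $\chi(f_W)=1$. Let $agb$ be a term valid at $(u,w)$. Its two monomials have the same image under $\rho$. It remains to show that, after multiplication by $e^{k+1}$ on the right, they agree in their $k+1$ leftmost letters.

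For $g=xp_1-xp_2$, this holds because $xp_1$ and $xp_2$ agree in their $k+1$ leftmost letters. Otherwise, $g=y-1$ with $y\in\mathcal S$. By validity, $y$ is closed at some vertex $v$ with $(u,v)\in\sigma(b)$ and $(v,w)\in\sigma(a)$. Then $v\in s(x)$, so $k(v)\ge k$. Both $ybe^{k+1}$ and $be^{k+1}$ label paths with target $v$, and therefore agree in their $k$ leftmost letters. Finally, $v\neq w$ because $(w,w)\notin D$. So $a$ is nonempty, and $aybe^{k+1}$ and $abe^{k+1}$ agree in their $k+1$ leftmost letters.
\end{proof}

We can now combine the upper and the lower bound.

\begin{theorem}\label{thm:main}
Let $\K$ be a field and let $Q$ be a finite, strongly connected, unambiguous labelled quiver.
\begin{enumerate}
\item If $Q$ is label-transitive, then \eqref{eq:transfer} holds, and every certificate of $f$ can be replaced by a $Q$-certificate of no greater length and no greater degree.
\item If $Q$ is not label-transitive, then \eqref{eq:transfer} fails. More precisely, there are a finite set $F$ of compatible polynomials with $1\notin(F)$ and a compatible $f\in(F)$ that does not follow from $F$.
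\item If $Q$ is neither label-transitive nor an oriented cycle, then it has a hard family. Although every $f_W$ has a certificate of length at most $6$, it is undecidable whether $f_W$ is a $Q$-consequence of $F$, and also whether it follows from $F$. For those $f_W$ that are $Q$-consequences, neither the least length nor the least degree of a $Q$-certificate is bounded by a computable function of $\deg f_W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:transitive} and Theorem~\ref{thm:conversion}.

For part 3, observe that reversing all edges and all words preserves the hypotheses on $Q$, the conclusion of Lemma~\ref{lem:code}, and the notion of a hard family. It exchanges (L) with (R) and $s(x)$ with $t(x)$. If (L) or (R) fails, Proposition~\ref{prop:first} applies to $Q$ or to its reverse. If both hold, then some $s(x)$ or $t(x)$ is not an orbit by Lemma~\ref{lem:transitive}, and Proposition~\ref{prop:second} applies to $Q$ or to its reverse. So there is a hard family. By (H2), (H3), and Lemma~\ref{lem:refutation}, each of the two properties of $f_W$ is equivalent to $W=1$ in $\Gamma_0$.

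The existence of a $Q$-certificate of $f_W$ of at most a given degree is decidable, since it amounts to a finite linear system over the prime field of $\K$. Hence the degree has no computable bound. In a shortest $Q$-certificate, no nonempty subsum vanishes. So every term is linked to $f_W$ by a chain of terms in which neighbours share a monomial. If the length is $n$, then the degree is at most $\deg f_W+n\max_{g\in F}\deg g$, as in \cite[Cor.~3.8]{HV}. Hence the length has no computable bound either.

Part 2 follows from part 3 unless $Q$ is an oriented cycle. In that case, take two edges with label $x$ in different orbits, with sources $u$ and $w$. Let $e=e'x$ and $c$ be the labels of one full turn from $u$ and from $w$, respectively. The rotation from $u$ to $w$ does not preserve labels, so $e\ne c$, and $e$ is not closed at $w$. The set $F=\{e-1,\ xc-x\}$ generates a proper ideal, which contains
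\[
c-1=e'(xc-x)-(e-1)c+(e-1).
\]
The only term with a nonzero constant coefficient is $e-1$, which is not valid at $(w,w)$. So the constant coefficient is a refutation of $c-1$ at $(w,w)$.
\end{proof}

\begin{example}\label{ex:final}
The quiver of Example~\ref{ex:running} falls under part 3, since every automorphism fixes the only edge labelled $b_1$. For this quiver, a direct construction gives more. Let $\K=\mathbb{Q}$, and let $\phi$ map $\Sigma\cup\{\#\}$ bijectively onto a code of words
\[
h_2h_2\,\tilde h_2^{\,j}\,h_2\,\tilde h_2^{\,N-j},\qquad 0<j<N.
\]
Each has signature $\{(v_2,v_2)\}$. Put $f_W=\phi(\#W)-\phi(\#)$ and
\[
F=\{b_1i-1,\ i\tilde h_2\}\cup\{\phi(\gamma r)-\phi(\gamma)\mid\gamma\in\Sigma\cup\{\#\},\ r\in\mathcal R\}.
\]
By Example~\ref{ex:running}, the ideal $(F)$ has the Gr\"obner basis $\{b_1i-1,\tilde h_2\}$ and contains every $f_W$. For every monomial order, the elements of $F$ have the same signatures as their leading monomials. That is, they are \emph{$Q$-order compatible}, as the completion procedure of \cite{CHRR} requires.

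A term with generator $b_1i-1$ or $i\tilde h_2$ that is valid at $(v_2,v_2)$ contains no monomial in $h_2,\tilde h_2$ alone. So the proof of Proposition~\ref{prop:first}, with $m=1$, shows that $f_W$ is a $Q$-consequence if and only if $W=1$ in $\Gamma_0$.

Reducibility to zero by a finite set is decidable. If the set consists of $Q$-order compatible $Q$-consequences, then each compatible polynomial it reduces to zero is a $Q$-consequence \cite[Cor.~1]{CHRR}. Hence no finite set of this kind reduces all $Q$-consequences of $F$ to zero, although $(F)$ has a Gr\"obner basis with two elements.
\end{example}

\section{Summary and discussion}

For unique labels, Theorem~\ref{thm:conversion} strengthens \cite[Thm.~5]{CHRR}: if the ideal is proper, then a shortest certificate can always be chosen to respect domains and codomains, even when identity operators are written as $1$. Theorem~\ref{thm:coherent} identifies all quivers for which length and degree can both be preserved. By Theorem~\ref{thm:main}, repeated labels in a finite, strongly connected, unambiguous quiver are harmless exactly when they come from a symmetry. Apart from oriented cycles, no quiver in this class has an intermediate cost, such as a polynomial or an exponential one. By Example~\ref{ex:final}, $Q$-order compatibility of the assumptions does not prevent the unbounded case.

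Neither strong connectivity nor unambiguity can be omitted from Theorem~\ref{thm:main}. A finite acyclic quiver has only finitely many paths, so $Q$-consequences of a finite set are decidable over $\mathbb{Q}$, whatever the labels are.

For unambiguity, take two vertices and let every letter label all four possible edges. This quiver is not label-transitive, but it satisfies \eqref{eq:transfer}. Indeed, all terms are valid on $\Delta$, and a term $agb$ is valid everywhere unless $a=b=1$ and $g$ has a constant term. So the only case to consider is that $f$ has no constant term while some $g\in F$ has one, which we may scale to $1$. Then we write $f=fg+f(1-g)$ and insert any certificate of $f$ into the second summand. Expanding the cofactors gives a $Q$-certificate. Since this quiver is not coherent, the degree must sometimes increase. It remains open which costs occur for arbitrary finite quivers, and which of these quivers satisfy \eqref{eq:transfer}.

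\end{document}
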